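# Noisy HJB Training Has a Floor That No PINN Size Can Break

Claude

*Autonomous unpublished manuscript*

## Abstract

A Physics-Informed Neural Network (PINN) for the Hamilton–Jacobi–Bellman (HJB) PDE must be large if its training risk is to fall below the variance $\sigma^2$ of the label noise. The loss for which this was proved prescribes initial data and no lateral boundary data, so infinitely many exact solutions compete to fit the labels. We ask how far below $\sigma^2$ they can go. With $N$ samples in $n$ space dimensions, we prove that the answer is of exact order $\min\{1,n^{3/2}N^{-1/(n+2)}\}$, with constants independent of $n$ and $N$. The same answer holds for networks of unlimited size, weights and output when the PDE residual is penalised in the supremum norm. An output bound $L$ replaces $n^{3/2}$ by $n\sqrt{\min\{L,n\}}$. In fixed dimension, the floor persists under an $L^q$ residual penalty precisely when $q>(n+2)/2$. The floor comes from the HJB nonlinearity: exact solutions of the heat and Navier–Stokes equations, with the correct initial data, interpolate any number of noisy labels.

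## 1 Introduction

PINNs (Raissi et al., 2019) fit observations while penalising violations of a PDE. When the observations are noisy, one hopes that the PDE will stop the network from fitting the noise. Existing analyses generally rely on a second restriction as well, such as a parameter count, a weight bound or a Sobolev penalty.

Andre-Sloan, Mukherjee and Colbrook (2025) study the parameter count. For the HJB PDE and a class of bounded networks with $d_N$ trainable parameters, they show that going an amount of order $\eta$ below $\sigma^2$ on $N$ samples requires $d_N\log d_N\gtrsim N\eta^2$. They ask whether enough parameters also suffice, and whether boundedness can be dropped. We remove both restrictions and determine what the equation does alone.

### 1.1 The Setup

The loss of Andre-Sloan et al. has three terms: the residual of

$$\partial_tu-\Delta u+|\nabla u|^2=0\quad\text{on }[-B,B]^n\times[0,T],$$

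the mismatch with the initial condition, and the mismatch with the labels. It has no term for the walls of the cube. Every choice of wall data therefore gives a predictor on which the first two terms vanish, and a large network can select the wall data after seeing the noise.

**Question:** *How far below $\sigma^2$ can the training risk go when the predictor obeys the HJB PDE and is otherwise unrestricted?*

For the heat equation, which differs only by the term $|\nabla u|^2$, the risk goes to zero for every $N$ (Section 5).

### 1.2 Informal Statement of the Main Result

Theorem 4.1 says the following.

*Penalise the HJB residual in the supremum norm. Over all predictors bounded by $L$, where $L=\infty$ is allowed, the least training risk has expectation*

$$\sigma^2-\Theta\Big(\min\Big\{1,\ n\sqrt{\min\{L,n\}}\;N^{-1/(n+2)}\Big\}\Big).$$

*The same is true over exact solutions with the correct initial data.*

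Thus a margin $\eta$ is out of reach at every network size once $N$ exceeds $(Cn^{3/2}/\eta)^{n+2}$, and this threshold is sharp up to the constant $C$. An output bound matters only while it is smaller than the dimension. Beyond that point, the equation limits overfitting as effectively as the bound does.

The rate has a geometric meaning. Put $\ell=N^{-1/(n+2)}$. Noise can be fitted within distance about $\sqrt{\min\{L,n\}}\,\ell$ of a wall, and the displayed deficit is the fraction of the cube occupied by this layer.

**Method of Proof:** The Cole–Hopf transform $v=e^{-h}$ turns HJB solutions into *positive* solutions of the heat equation. We use it in three steps.

- Lemma 4.6 treats unbounded predictors one space-time cell at a time. If $v$ is moderate at even one sample in a slightly later cell, a Harnack inequality bounds it on the present cell, where it then correlates poorly with the noise. Otherwise, the loss in the later cell pays for any gain in the present one.
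- Lemma 4.7 treats bounded predictors. It splits $v$ according to whether a Brownian path reaches a wall quickly. The quick part is confined to the layer, and the remainder has low complexity.
- Lemma 4.8 builds an exact solution that attains the rate. It places a heat source on the wall near each suitable sample and subtracts the mean of all the sources.

Constants of size $C^n$ are allowed only where they are compared with $N\ell^{n+2}$. Changing $\ell$ by a constant factor then absorbs them, which makes the dependence on $n$ sharp.

## 2 Related Works

The closest work is Andre-Sloan et al. (2025), from which we take the equation, the domain and the criterion of falling below $\sigma^2$. Their argument follows Bubeck and Sellke (2021) in covering the parameter space, so it gives no restriction as the size tends to infinity. In ordinary regression, Shmalo (2026) removes the weight bound from the Bubeck–Sellke law for two-layer piecewise-linear networks. That bound still depends on the width.

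Wang et al. (2022) show that stability of the HJB PINN loss in high dimension needs an $L^q$ residual with $q$ large, and they propose training in $L^\infty$. This motivates our choice of penalty. Their results concern the whole space and involve no noisy labels. Doumèche, Biau and Boyer (2023) give examples in which PINNs overfit finitely many collocation points, and restore convergence by ridge and Sobolev regularisation.

Binev et al. (2023) recover solutions of the Poisson equation with unknown boundary data, assuming those data lie in a Sobolev ball. Doumèche (2026) obtains minimax regression rates over Sobolev balls for linear elliptic and hyperbolic equations without boundary values. For parabolic and nonlinear equations that work gives a general lower bound only. We impose no norm constraint, and our bounds match in the dimension as well as the sample size.

Several of our ingredients are borrowed. The Cole–Hopf transform, Whitney decompositions and the parabolic Harnack inequality (Moser, 1964; Aronson and Serrin, 1967) are classical. Retaining the negative quadratic part of the loss is the idea behind offset Rademacher complexity (Liang et al., 2015). Least squares without regularisation is familiar under shape constraints such as monotonicity (Han et al., 2019). In control theory, Porretta and Zuazua (2012) showed that a superlinear gradient term obstructs the steering of viscous Hamilton–Jacobi equations in short time. We know of no earlier result on how much noise the solutions of such an equation can fit.

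## 3 Mathematical Setup of the HJB PINN Loss

Let $\mathcal D=[-B,B]^n\times[0,T]$ and write $z=(x,t)$. The HJB operator is

$$\mathcal Lh=\partial_th-\Delta h+|\nabla h|^2 .$$

Fix a true solution $u\in C^2(\mathcal D)$ with $\mathcal Lu=0$, and let $g=u(\cdot,0)$.

**Definition 3.1 (Class of predictors).** For $2\le L\le\infty$, let

$$\mathcal C_L=\{h\in C^2(\mathcal D):\|h\|_\infty\le L\},\qquad \Lambda=\min\{L,n\}.$$

The class $\mathcal C_\infty$ contains every network with $C^2$ activations, of any depth, width and weights.

**Definition 3.2 (Data and loss).** The locations $z_1,\dots,z_N$ are independent and uniform on $\mathcal D$. The labels are $y_i=u(z_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d. and independent of the locations, with mean $0$, variance $\sigma^2>0$ and $|\varepsilon_i|\le M$, where $M\ge1$. For $1\le q\le\infty$, $\lambda_r>0$ and $\lambda_0\ge0$, set

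$$\hat R_q(h)=\underbrace{\lambda_r\|\mathcal Lh\|_q^2}_{\text{PDE residual}}+\underbrace{\lambda_0\|h(\cdot,0)-g\|_2^2}_{\text{initial condition}}+\underbrace{\frac1N\sum_{i=1}^N(h(z_i)-y_i)^2}_{\text{noisy supervision}} .$$

The norms are taken with respect to uniform probability measures. The supervised term has weight one, so that $\mathbb E\hat R_q(u)=\sigma^2$. Any other positive weight can be divided out. The *deficit* is

$$\Gamma_{q,L}=\hat R_q(u)-\inf_{h\in\mathcal C_L}\hat R_q(h).$$

It is measurable because $C^2(\mathcal D)$ is separable. If $u\in\mathcal C_L$, then $0\le\Gamma_{q,L}\le M^2$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B,T,M,\sigma,\lambda_r$ and may change from line to line. They do not depend on $n$, $N$ or $L$.

## 4 Main Results

**Theorem 4.1.** *Let $n,N\ge1$ and $2\le L\le\infty$. Suppose that $\|u\|_\infty\le\min\{L/2,Mn\}$, and put*

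$$\vartheta=\min\big\{1,\ n\sqrt\Lambda\,N^{-1/(n+2)}\big\}.$$

*Then*

$$c\,\vartheta\ \le\ \sigma^2-\mathbb E\inf_{h\in\mathcal C_L}\hat R_\infty(h)\ \le\ C\,\vartheta. \tag{1}$$

*Both bounds remain true if the infimum is restricted to those $h\in\mathcal C_L$ with $\mathcal Lh=0$ and $h(\cdot,0)=g$. They also remain true if it is restricted to the one-hidden-layer tanh networks in $\mathcal C_L$, with arbitrary width, weights and biases.*

**Remark 4.2 (Scope).** The true solution may grow linearly with $n$. This covers the benchmark $|x|^2/(1+4t)+\frac n2\log(1+4t)$ used by Andre-Sloan et al. Exact solutions have zero residual in every norm and at every collocation point. Their case of (1) therefore applies directly to the collocation loss of that paper, with unit supervised weight.

**Corollary 4.3 (No size is sufficient).** *Under the assumptions of Theorem 4.1, let $\eta>0$ and $\delta\in(0,1)$. If, with probability at least $1-\delta$, some $h\in\mathcal C_L$ has $\hat R_\infty(h)\le\sigma^2-\eta$, then*

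$$N\le\left(\frac{Cn\sqrt\Lambda}{(1-\delta)\eta}\right)^{n+2}.$$

**Corollary 4.4 (Denoising without regularisation).** *Under the same assumptions, let $\alpha\ge0$ and let $\hat h\in\mathcal C_L$ be any estimator with $\hat R_\infty(\hat h)\le\hat R_\infty(u)+\alpha$. Then*

$$\mathbb E\,\frac1N\sum_{i=1}^N\big(\hat h(z_i)-u(z_i)\big)^2\le C\vartheta+2\alpha .$$

The next theorem identifies the residual norms for which the floor exists. It is proved in Appendix B.

**Theorem 4.5.** *Fix $n$ and $q\in[1,\infty)$, and suppose that $\|u\|_\infty\le Mn$.*

1. *If $q>(n+2)/2$, then $cN^{-1/(n+2)}\le\mathbb E\Gamma_{q,\infty}\le CN^{-1/(n+2)}$, with constants that may also depend on $n$ and $q$.*
2. *If $q\le(n+2)/2$, then $\inf_{\mathcal C_\infty}\hat R_q=0$ almost surely.*

In particular, the mean-square penalty gives a floor only when $n=1$. For $n\ge2$ it is too weak to exclude narrow spikes at the samples.

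### 4.1 Proof of the Main Result

We use three lemmas, all under the assumptions of Theorem 4.1. Their proofs are in Appendix A. The first needs no bound on the predictor.

**Lemma 4.6.** $\ \mathbb E\Gamma_{\infty,\infty}\le Cn^{3/2}N^{-1/(n+2)}$.

The second improves on it when the output bound is small.

**Lemma 4.7.** *If $L\le n$, then $\mathbb E\Gamma_{\infty,L}\le Cn\sqrt L\,N^{-1/(n+2)}$.*

The third shows that neither estimate can be improved.

**Lemma 4.8.** *There is a data-dependent $h\in C^2(\mathcal D)$ with $\mathcal Lh=0$, $h(\cdot,0)=g$ and $\|h\|_\infty<L$ such that*

$$\mathbb E\,\frac1N\sum_{i=1}^N(h(z_i)-y_i)^2\le\sigma^2-c\vartheta .$$

**Proof of Theorem 4.1.** The middle term of (1) equals $\mathbb E\Gamma_{\infty,L}$ and is at most $\sigma^2$. If $L\le n$, the upper bound follows from Lemma 4.7. If $L>n$, it follows from Lemma 4.6, since $\Gamma_{\infty,L}\le\Gamma_{\infty,\infty}$. Restricting the class raises the infimum and so preserves the upper bound.

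Lemma 4.8 gives the lower bound for exact solutions, and hence for $\mathcal C_L$. One-hidden-layer tanh networks are dense in $C^2(\mathcal D)$ (Pinkus, 1999, Theorem 4.1), and $\hat R_\infty$ is continuous on that space. As $\|h\|_\infty<L$, all sufficiently close approximations of $h$ lie in $\mathcal C_L$. This gives the lower bound for networks. ∎

**Proof of Corollary 4.3.** Since $\mathbb E|\hat R_\infty(u)-\sigma^2|\le M^2N^{-1/2}$,

$$(1-\delta)\eta\le\mathbb E\Big(\sigma^2-\inf_{\mathcal C_L}\hat R_\infty\Big)_+\le\mathbb E\Gamma_{\infty,L}+M^2N^{-1/2}\le Cn\sqrt\Lambda\,N^{-1/(n+2)} .$$

Rearranging proves the claim. ∎

**Proof of Corollary 4.4.** Put $f_i=\hat h(z_i)-u(z_i)$, and let $\mathcal P\ge0$ be the sum of the first two terms of $\hat R_\infty(\hat h)$. The hypothesis says that $0\le\frac1N\sum_i(2\varepsilon_if_i-f_i^2)-\mathcal P+\alpha$. Doubling gives

$$\frac1N\sum_if_i^2\le\frac1N\sum_i(4\varepsilon_if_i-f_i^2)-\mathcal P+2\alpha .$$

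The right side is at most $2\alpha$ plus the deficit for the noise $2\varepsilon_i$. Apply Theorem 4.1 to that noise. ∎

## 5 Comparison with Other PDEs

Two classical constructions show that the floor depends on the equation. We order the samples so that $0=t_0<t_1<\dots<t_N$, which is possible almost surely.

### 5.1 The Heat PDE

Let $G_s(x)=(4\pi s)^{-n/2}e^{-|x|^2/4s}$ for $s>0$, and $G_s=0$ otherwise. Fix $\xi$ outside the closed cube and times $s_i\in(t_{i-1},t_i)$. The functions $G_{t-s_i}(x-\xi)$ are smooth solutions of the heat equation on $\mathcal D$ and vanish at $t=0$. Their values at the samples form a triangular matrix with positive diagonal. Some linear combination therefore takes the values $\varepsilon_1,\dots,\varepsilon_N$, and adding it to the true solution gives zero loss.

This is an elementary case of the Runge property (Jones, 1975). It does not transfer to HJB through the Cole–Hopf transform, because the resulting function need not be positive.

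### 5.2 The Navier–Stokes PDE

Let $(\mathbf u,p)$ solve the incompressible Navier–Stokes equations on the whole space with unit density, as the Taylor–Green vortex does. For smooth $X(t)$ and $\pi(t)$, the extended Galilean transform

$$\tilde{\mathbf u}=\mathbf u(x-X(t),t)+X'(t),\qquad \tilde p=p(x-X(t),t)-X''(t)\cdot x+\pi(t)$$

is again a solution. Choose $X$ vanishing near $t=0$, with $X(t_i)=0$ and $X'(t_i)$ equal to the velocity noise. Then choose $\pi$ vanishing near $t=0$, with $\pi(t_i)-X''(t_i)\cdot x_i$ equal to the pressure noise. The new solution has the original initial data and matches every label.

## 6 Conclusion

When the HJB PDE is enforced exactly or in the supremum norm, the amount of noise that can be fitted is limited independently of network size. We determined its order jointly in the sample size, the dimension and the output bound. In low dimension the equation denoises without wall data or further regularisation. In high dimension this protection sets in only at $n^{(3/2+o(1))n}$ samples for unbounded predictors, and at $n^{(1+o(1))n}$ samples under a fixed output bound.

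Our constants are uniform in $n$ only for exact solutions and for $q=\infty$. It remains open whether they are uniform for $q$ proportional to $n$. It is also open whether the floor exists for Hamiltonians such as $|\nabla u|^p$ with $p\ne2$, where the Cole–Hopf transform is unavailable.

## References

- S. Andre-Sloan, A. Mukherjee and M. Colbrook. Noisy PDE training requires bigger PINNs. arXiv:2507.06967, 2025.
- D. G. Aronson and J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* 25, 1967.
- P. Binev, A. Bonito, A. Cohen, W. Dahmen, R. DeVore and G. Petrova. Solving PDEs with incomplete information. arXiv:2301.05540, 2023.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
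- N. Doumèche, G. Biau and C. Boyer. On the convergence of PINNs. arXiv:2305.01240, 2023.
- Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. *Ann. Statist.* 47, 2019.
- B. F. Jones. An approximation theorem of Runge type for the heat equation. *Proc. Amer. Math. Soc.* 52, 1975.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.* 17, 1964.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- A. Porretta and E. Zuazua. Null controllability of viscous Hamilton–Jacobi equations. *Ann. Inst. H. Poincaré C* 29, 2012.
- M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
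- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- C. Wang, S. Li, D. He and L. Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? *NeurIPS*, 2022.

## Appendix A. Proofs of Intermediate Lemmas

### A.1 Preliminaries

Parabolic rescaling changes only $B$ and $\lambda_r$, so we assume $T=1$. Fixed powers of $n$ and the number $e^{\|u\|_\infty}$ are at most $C^n$. For $k\in\{n-1,n\}$, a ball of radius $C\sqrt n\,\ell$ in $\mathbb R^k$ has volume at most $C^n\ell^k$. A function is *caloric* on a set if it is continuous there and solves the heat equation in the interior.

For a predictor $h$, write

$$v=e^{-h},\qquad v_*=e^{-u},\qquad f_i=h(z_i)-u(z_i),\qquad \lambda=\|\mathcal Lh\|_q .$$

Then $(\partial_t-\Delta)v=-v\,\mathcal Lh$, and $v_*$ is caloric. When bounding the deficit from above we may assume $\lambda_r\lambda^2\le M^2$, since otherwise $\hat R_q(h)>\hat R_q(u)$. Thus $\lambda\le C$.

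Let $[f]$ denote $f$ clipped to $[-M,M]$. For $|\varepsilon|\le M$ we have $2\varepsilon(f-[f])\le2M(|f|-M)_+\le f^2/2$. Hence

$$N\big(\hat R_q(u)-\hat R_q(h)\big)\le\sum_i\Big(2\varepsilon_i[f_i]-\tfrac12f_i^2\Big)-N\lambda_r\lambda^2. \tag{2}$$

Define $\Psi_i(s)=[-\log s-u(z_i)]$ for $s>0$ and $\Psi_i(s)=M$ for $s\le0$. Then $[f_i]=\Psi_i(v(z_i))$, and $\Psi_i$ is Lipschitz with constant $e^{M+\|u\|_\infty}$.

Let $Z_s=(x+\sqrt2W_s,t-s)$, where $W$ is a standard Brownian motion. Write $\mathbf E_z$ for expectation over this path started at $z=(x,t)$. By Itô's formula, $v(Z_s)\exp(-\int_0^s\mathcal Lh(Z_r)\,dr)$ is a martingale until the path leaves $\mathcal D$. So, for any stopping time $\zeta\le s_0$ that does not exceed the exit time,

$$\big|\log\mathbf E_zv(Z_\zeta)-\log v(z)\big|\le s_0\|\mathcal Lh\|_\infty. \tag{3}$$

A path that leaves a cube through a face $F$ is hitting the hyperplane of $F$ for the first time. Let $a$ be the distance from $x$ to that hyperplane, and let primes denote the $n-1$ coordinates parallel to it. The joint density of the exit time $s$ and the exit position $\xi'$ on $F$ is therefore at most

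$$\varphi_a(s)\,G'_s(x'-\xi'),\qquad \varphi_a(s)=\frac{a}{\sqrt{4\pi s^3}}e^{-a^2/4s}, \tag{4}$$

where $G'$ is the heat kernel on $\mathbb R^{n-1}$. We have $\int\varphi_a\,ds=1$ and, by scaling, $\int\varphi_a^2\,ds=Ca^{-2}$ and $\int\varphi_a^2\,da=Cs^{-3/2}$.

### A.2 Proof of Lemma 4.6

**The cells.** For dyadic $\ell\le1$, partition $\mathcal D$ into cells of spatial side $2B\ell$ and duration $\ell^2$. These partitions are nested, and a cell of scale $\ell$ has probability $\ell^{n+2}$. For a cell $Q$, let $Q^+=Q+(0,2\ell^2)$ and $I_Q=\{i:z_i\in Q\}$. With $b=\max\{B,1\}$, define

$$\operatorname{dep}(z)=\min\left\{\frac{B-|x|_\infty}{b\sqrt n},\ \sqrt t,\ \sqrt{1-t}\right\}.$$

This function oscillates by at most $2\ell$ on $(Q\cup Q^+)\cap\mathcal D$. A union bound over the coordinates gives

$$\mathbb P(\operatorname{dep}(z_1)\le a)\le Cn^{3/2}a. \tag{5}$$

Let $K\ge1$ be a constant chosen below. We may assume $KN^{-1/(n+2)}\le1$, as the claim is otherwise trivial. Let $\ell_0$ be the least dyadic number at least $KN^{-1/(n+2)}$, and let $\ell_1$ be the least dyadic number at least $\ell_0^{1/3}$.

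Call a cell *admissible* if its scale lies in $[\ell_0,\ell_1]$ and $\operatorname{dep}\ge8\ell$ on it. Let $\mathcal W$ be the family of maximal admissible cells. These cells are disjoint and have the following properties.

1. Points outside $\bigcup\mathcal W$ have depth at most $10\ell_0$.
2. If $Q\in\mathcal W$ has scale $\ell<\ell_1$, its parent is not admissible, so $\operatorname{dep}\le20\ell$ on $Q$. By (5), the cells of $\mathcal W$ at that scale have total probability at most $Cn^{3/2}\ell$.
3. For such a cell, $6\ell\le\operatorname{dep}\le22\ell$ on $Q^+$. A given depth allows at most two dyadic values of $\ell$. Counting the scale $\ell_1$ as well, each point lies in at most three of the sets $Q^+$.

By (2) and property 3,

$$N\big(\hat R_q(u)-\hat R_q(h)\big)\le2M^2\,\#\Big\{i:z_i\notin\bigcup\mathcal W\Big\}+\sum_{Q\in\mathcal W}X_Q-N\lambda_r\lambda^2, \tag{6}$$

where

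$$X_Q=2\sum_{i\in I_Q}\varepsilon_i[f_i]-\frac16\sum_{i\in I_{Q^+}}f_i^2 .$$

Now take $q=\infty$ and fix $Q\in\mathcal W$ of scale $\ell$. Translate the sets $U_a$ and $P$ of Lemma C.2 so that their origin is the centre of the bottom face of $Q$. Then $Q\subset U_1$, and admissibility gives $P\subset\mathcal D$.

**Case 1: $f_i<-4M$ for every $i\in I_{Q^+}$.** This includes the case of an empty $I_{Q^+}$. Directly,

$$X_Q\le2M^2\big(|I_Q|-|I_{Q^+}|\big)_+ .$$

**Case 2: $f_j\ge-4M$ for some $j\in I_{Q^+}$.** Then $v(z_j)\le C^n$. Let $w$ be the caloric function on $P$ that agrees with $v$ on the parabolic boundary. It is positive, and (3) gives $|\log(w/v)|\le8\lambda\ell^2\le C$. By Lemma C.2(ii), $w\le A$ on $U_2$ for a deterministic $A=C^n$. Enlarge $A$ so that $A\ge\|v_*\|_\infty$, and define

$$S_Q=\sup\Big\{\sum_{i\in I_Q}\varepsilon_i\Psi_i(w(z_i)):\ w\text{ caloric on }U_2,\ |w|\le A\Big\}.$$

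Clipping is a contraction, so

$$X_Q\le2S_Q+16M\lambda\ell^2|I_Q| .$$

**Summation.** Taking $w=v_*$ shows that $S_Q\ge0$. In both cases, therefore,

$$X_Q\le Y_Q+16M\lambda\ell_1^2|I_Q|,\qquad Y_Q=2S_Q+2M^2\big(|I_Q|-|I_{Q^+}|\big)_+ .$$

The variable $Y_Q$ does not depend on $h$. Put $m=N\ell^{n+2}$. The difference $|I_Q|-|I_{Q^+}|$ has mean zero and variance $2m$. Lemma C.1, applied with the kernel of Lemma C.2(i) and Lebesgue measure on $U_2$, gives $\mathbb ES_Q\le C^n\,\mathbb E|I_Q|^{1/2}\le C^n\sqrt m$. Hence $\mathbb EY_Q\le C_*^n\sqrt m$ for a constant $C_*\ge1$ independent of $K$.

Choose $K=C_*^2$. Then $C_*^n\le(N\ell_0^{n+2})^{1/2}$, and so

$$\mathbb EY_Q\le m\,(\ell_0/\ell)^{(n+2)/2}\le m\,(\ell_0/\ell)^{3/2}.$$

Insert this in (6) and use properties 1 and 2:

$$\mathbb E\Gamma_{\infty,\infty}\le Cn^{3/2}\ell_0+\sum_{\ell_0\le\ell<\ell_1}Cn^{3/2}\ell\Big(\frac{\ell_0}{\ell}\Big)^{3/2}+\Big(\frac{\ell_0}{\ell_1}\Big)^{3/2}+\sup_{\lambda\ge0}\big(C\lambda\ell_1^2-\lambda_r\lambda^2\big). \tag{7}$$

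The dyadic sum is at most $Cn^{3/2}\ell_0$. The third term is at most $\ell_0$. The last is at most $C\ell_1^4\le C\ell_0$. This proves the lemma. ∎

### A.3 Proof of Lemma 4.7

Let $\ell=KN^{-1/(n+2)}$ and $\tau=\ell^2$, where $K$ is a large constant. Again we may assume $\ell\le1$. Let $\zeta$ be the time at which $Z$ reaches a wall or the bottom of $\mathcal D$. Write $\mathbf E_zv(Z_{\tau\wedge\zeta})=w_1(z)+w_2(z)$, where

$$w_1(z)=\mathbf E_z[v(Z_\zeta);\zeta\le\tau],\qquad w_2(z)=\mathbf E_z[v(Z_\tau);\zeta>\tau].$$

**Quick exits.** Let $d_F(x)$ be the distance to the face $F$. Since $v\le e^L$, the Gaussian maximal inequality gives

$$0\le w_1(z)\le e^L\Big(\mathbf 1_{t\le\tau}+\sum_Fe^{-d_F(x)^2/4\tau}\Big).$$

Each $\Psi_i$ is $e^{M+L}$-Lipschitz and bounded by $M$. Together with (3) and $\lambda\le C$, this yields

$$\big|[f_i]-\Psi_i(w_2(z_i))\big|\le C\tau+C\mathbf 1_{t_i\le\tau}+C\sum_F\min\big\{1,e^{2L-d_F(x_i)^2/4\tau}\big\}. \tag{8}$$

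The right side does not depend on $h$. There are $2n$ faces and each $d_F(x_i)$ is uniform on $[0,2B]$. Its expectation is therefore at most $Cn\sqrt L\,\ell$.

**The remainder.** Itô's formula between the times $\tau$ and $\zeta$ gives

$$w_2(z)=\mathbf E_z[v(Z_\zeta);\zeta>\tau]-\mathbf E_z\int_\tau^\infty\mathbf 1_{s<\zeta}\,(v\,\mathcal Lh)(Z_s)\,ds=\int\kappa_z\psi\,d\nu .$$

Here $\nu$ is the sum of Lebesgue measure on $\mathcal D$ and surface measure on its walls and bottom, so its mass is at most $C^n$. The function $\psi$ equals $-v\mathcal Lh$ in the interior and $v$ on the boundary, so $|\psi|\le Ce^L\le C^n$.

The kernel $\kappa_z$ does not depend on $h$, and it vanishes at time lags $s\le\tau$. In the interior and on the bottom it is dominated by $G_s$. Since $\|G_s\|_{L^2}^2=(8\pi s)^{-n/2}$, these two parts have squared norm at most $\tau^{-n/2}$ each. By (4), the part on the face $F$ has squared norm at most

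$$\tau^{-(n-1)/2}\int_\tau^\infty\varphi_{d_F(x)}(s)^2\,ds .$$

The average of this over $x$ is at most $C\tau^{-n/2}$. Hence $\mathbb E\|\kappa_{z_i}\|_{L^2(\nu)}^2\le C^n\ell^{-n}$.

Lemma C.1 and Jensen's inequality now give

$$\frac1N\,\mathbb E\sup_h\sum_i\varepsilon_i\Psi_i(w_2(z_i))\le\frac{C^n}{\sqrt{N\ell^n}}=\frac{C^n\ell}{K^{(n+2)/2}}\le\ell$$

once $K$ is large. Combining this with (2) and (8) proves the lemma. ∎

### A.4 Proof of Lemma 4.8

Let $c_0\le\min\{1/2,B\}$ be a small constant, fixed at the end. Until then, no constant depends on it. Put

$$\ell=c_0\min\big\{N^{-1/(n+2)},(n\sqrt\Lambda)^{-1}\big\},\qquad \mathcal A=\big\{z\in\mathcal D:\ t>\ell^2,\ B-|x|_\infty\le\tfrac12\sqrt\Lambda\,\ell\big\}.$$

The layer $\mathcal A$ has probability

$$p=(1-\ell^2)\Big(1-\big(1-\tfrac{\sqrt\Lambda\,\ell}{2B}\big)^n\Big)\ge c\,n\sqrt\Lambda\,\ell=c\,c_0\vartheta .$$

Let $\Omega'=(-B-\ell,B+\ell)^n$ and $\Sigma=\partial\Omega'\times\mathbb R$. Let $\omega_z$ be the law of the point at which $Z$, started from $z$, first meets $\Sigma$. For $z=(x,t)\in\mathcal A$, define the patch

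$$\Pi(z)=\{(\xi,s)\in\Sigma:\ t-\ell^2\le s\le t,\ |\xi-x|\le8\sqrt n\,\ell\}.$$

All patches lie at positive times.

**Three estimates on patches.** For $z_0\in\mathcal A$ and any point $\varsigma\in\Sigma$, we claim that

$$\omega_{z_0}(\Pi(z_0))\ge\tfrac1{22}e^{-\Lambda/4}, \tag{9}$$

$$\mathbb P\big(z_1\in\mathcal A,\ \varsigma\in\Pi(z_1)\big)\le C^n\ell^{n+2}, \tag{10}$$

$$\frac1{|\mathcal D|}\int_{\mathcal D}\omega_z(\Pi(z_0))^2\,dz\le C^n\ell^{n+2}. \tag{11}$$

For (9), some face of $\Omega'$ is within distance $(\frac12\sqrt\Lambda+1)\ell$ of the starting point. A standard normal variable exceeds $a\ge0$ with probability at least $\frac14e^{-a^2}$. So the path meets $\Sigma$ by time $\ell^2$ with probability at least $\frac14e^{-\Lambda/4-1}\ge\frac1{11}e^{-\Lambda/4}$. Doob's inequality for $\exp(|W_s|^2/4\ell^2)$ bounds the probability of moving farther than $8\sqrt n\,\ell$ in that time by $2^{n/2}e^{-8n}$. This is at most $\frac1{22}e^{-\Lambda/4}$ because $\Lambda\le n$. Subtraction gives (9).

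For (10), the event confines $z_1$ to a ball of radius $8\sqrt n\,\ell$ times an interval of length $\ell^2$.

For (11), the part of $\Pi(z_0)$ on one face lies in $E\times J$, where $E$ is an $(n-1)$-dimensional ball with $|E|\le C^n\ell^{n-1}$ and $J$ is an interval of length $\ell^2$. By (4), its $\omega_z$-measure is at most

$$\int_0^\infty\varphi_a(s)\,\mathbf 1_J(t-s)\,(G_s'*\mathbf 1_E)(x')\,ds .$$

By Minkowski's inequality, the $L^2(dx')$ norm of this expression is at most $|E|^{1/2}(\varphi_a*\mathbf 1_J)(t)$. By Young's inequality, $\|\varphi_a*\mathbf 1_J\|_{L^2}^2\le\min\{\ell^2,C\ell^4/a^2\}$. The integral of this bound over $a>0$ is at most $C\ell^3$. The triangle inequality over the $2n$ faces gives (11).

**The predictor.** Let $\theta\in(0,1/22]$ be a constant chosen below, and write $\varepsilon^-=\max\{-\varepsilon,0\}$. For $z_i\in\mathcal A$, set

$$\beta_i=\frac{\theta\,\varepsilon_i^-}{M},\qquad \psi_i=\frac{\beta_i\,v_*(z_i)}{\omega_{z_i}(\Pi(z_i))}\,\mathbf 1_{\Pi(z_i)} .$$

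For $z_i\notin\mathcal A$, set $\beta_i=0$ and $\psi_i=0$. By (9),

$$0\le\psi_i\le e^{\|u\|_\infty+\Lambda/4}\le\min\{e^{3L/4},C^n\}.$$

Define

$$\psi=\max_i\psi_i,\qquad w(z)=\int(\psi-\mathbb E\psi)\,d\omega_z,\qquad h=-\log(v_*+w).$$

Since $N\ell^{n+2}\le c_0^{n+2}$, we may choose $c_0$, depending on $\theta$, so that each of the finitely many quantities $C^nN\ell^{n+2}$ below is at most $\theta^2$.

By (10), $\mathbb E\psi\le C^nN\ell^{n+2}$. Hence $w/v_*\ge-C^nN\ell^{n+2}\ge-1/2$, and $h$ is well defined. The function $w$ has bounded boundary data, so it is smooth and caloric on $\Omega'\times\mathbb R\supset\mathcal D$. It vanishes for $t\le0$. Thus $h\in C^2(\mathcal D)$, $\mathcal Lh=0$ and $h(\cdot,0)=g$. For finite $L\ge2$ we also have

$$e^{-L}<\tfrac12e^{-L/2}\le v_*+w\le e^{L/2}+e^{3L/4}<e^L,$$

which gives $\|h\|_\infty<L$.

**The gain.** Put $r=w(z_1)/v_*(z_1)\ge-1/2$. Then $f_1=-\log(1+r)$, so $|f_1+r|\le r^2$ and $|f_1|\le2|r|$. By symmetry among the samples,

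$$\sigma^2-\mathbb E\,\frac1N\sum_i(h(z_i)-y_i)^2=\mathbb E(2\varepsilon_1f_1-f_1^2)\ge-2\,\mathbb E(\varepsilon_1r)-(2M+4)\,\mathbb Er^2. \tag{12}$$

Let $\psi'=\max_{i\ge2}\psi_i$, with $\psi'=0$ if $N=1$. Split $r=r'+r''$, where

$$r'=\frac1{v_*(z_1)}\int(\psi'-\mathbb E\psi)\,d\omega_{z_1},\qquad r''=\frac1{v_*(z_1)}\int(\psi_1-\psi')_+\,d\omega_{z_1}\in[0,\beta_1].$$

The term $r'$ is independent of $\varepsilon_1$. By (10), $\psi'$ vanishes at any given point of $\Sigma$ with probability at least $1-C^nN\ell^{n+2}\ge1/2$. Hence $\mathbb E[r''\mid z_1,\varepsilon_1]\ge\beta_1/2$. Using $\mathbb E\varepsilon_1^-=\frac12\mathbb E|\varepsilon_1|\ge\sigma^2/(2M)$, we obtain

$$-2\,\mathbb E(\varepsilon_1r)=2\,\mathbb E(\varepsilon_1^-r'')\ge\frac{\theta p}{M}\,\mathbb E(\varepsilon_1^-)^2\ge\frac{\sigma^4}{4M^3}\,\theta p. \tag{13}$$

Clearly $\mathbb E(r'')^2\le\theta^2p$. To bound $r'$, fix a deterministic $z$ and let $H=\int\psi'\,d\omega_z$. Let $H_i$ be the same integral with sample $i$ omitted, so that $0\le H-H_i\le\int\psi_i\,d\omega_z$. The Efron–Stein inequality gives $\operatorname{Var}H\le\sum_{i\ge2}\mathbb E(H-H_i)^2$ (Boucheron et al., 2013, Theorem 3.1). Also, $|\mathbb EH-\int\mathbb E\psi\,d\omega_z|\le\mathbb E\int\psi_1\,d\omega_z$. Together these give

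$$\mathbb E\Big(\int(\psi'-\mathbb E\psi)\,d\omega_z\Big)^2\le N\,\mathbb E\Big(\int\psi_1\,d\omega_z\Big)^2 .$$

Average over $z\in\mathcal D$. Since $z_1$ is independent of $\psi'$, estimate (11) yields $\mathbb E(r')^2\le C^nN\ell^{n+2}p\le\theta^2p$. Therefore $\mathbb Er^2\le4\theta^2p$.

By (13), the right side of (12) is at least

$$\theta p\left(\frac{\sigma^4}{4M^3}-(8M+16)\,\theta\right).$$

Fix $\theta$ small enough that the bracket is positive, and then fix $c_0$. The gain is at least $c\vartheta$. ∎

## Appendix B. Residual Penalties in $L^q$

**Proof of Theorem 4.5, part 1.** Constants may now depend on $n$ and $q$. The lower bound follows from Lemma 4.8. For the upper bound we follow Section A.2, where only Case 2 changes.

We use the Harnack inequality of Aronson and Serrin (1967) in the following form. Suppose $v\ge0$ solves $\partial_tv-\Delta v+Vv=0$ in a space-time box, with $V\in L^q$ and $q>(n+2)/2$. Let $E_1,E_2$ be compact subsets of the interior, with $E_2$ strictly later than $E_1$. Then $\sup_{E_1}v\le C\inf_{E_2}v$, where $C$ depends only on $n$, $q$, the three sets and an upper bound for $\|V\|_{L^q}$.

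Rescale the box $P$ of a cell $Q$ to $\ell=1$. The potential becomes $\ell^2\mathcal Lh$, and its $L^q$ norm is

$$k_Q=\ell^{2-(n+2)/q}\|\mathcal Lh\|_{L^q(P)}\le C\lambda\le C .$$

In Case 2, the Harnack inequality therefore gives $v\le C$ on $U_3$. Define $w=v+G*(\mathbf 1_{U_3}\,v\,\mathcal Lh)$, with convolution in space-time. This function is caloric on $U_2$. The heat kernel is locally in $L^{q/(q-1)}$ because $q>(n+2)/2$, so Hölder's inequality gives $|w-v|\le Ck_Q$ on $U_2$. After enlarging $A$, and with $m=N\ell^{n+2}$,

$$X_Q\le2S_Q+Ck_Q|I_Q|\le2S_Q+C\big||I_Q|-m\big|+Ck_Qm .$$

The middle term has expectation at most $C\sqrt m$ and can be added to $Y_Q$. For the last term, the boxes $P$ of a single scale have bounded overlap. Hölder's inequality gives

$$\sum_{Q\text{ of scale }\ell}k_Q\,\ell^{n+2}\le\Big(\sum_{Q\text{ of scale }\ell}k_Q^q\,\ell^{n+2}\Big)^{1/q}\le C\lambda\ell^2 .$$

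Summing over dyadic $\ell\le\ell_1$ bounds the total of the last terms by $CN\lambda\ell_1^2$. Thus (7) holds for $\Gamma_{q,\infty}$, and the upper bound follows. ∎

**Proof of Theorem 4.5, part 2.** This is the standard logarithmic cutoff. It suffices to treat $q=(n+2)/2$, which exceeds $1$. Take a smooth $\chi$ supported in $\{|x|<1,|t|<1\}$ and equal to $1$ on $\{|x|\le\frac12,|t|\le\frac14\}$. Put

$$\phi_J(x,t)=\frac1J\sum_{j=J+1}^{2J}\chi(2^jx,4^jt),\qquad h_J=u+\sum_i\varepsilon_i\,\phi_J(\cdot-z_i).$$

Almost surely, for large $J$, the translates have disjoint supports in the interior of $\mathcal D$. Then $h_J$ matches all labels and the initial condition.

The derivatives of the summands of $\phi_J$ are nonzero on disjoint sets, the $j$th of which has volume $O(4^{-jq})$. On each translate of that set, $|\mathcal Lh_J|=O(4^j/J)$, and elsewhere $\mathcal Lh_J=0$. Hence $\|\mathcal Lh_J\|_q^q=O(NJ^{1-q})$, which tends to $0$ as $J\to\infty$. ∎

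## Appendix C. Intermediate Results on Kernels and Caloric Functions

**Lemma C.1 (Correlation with the noise).** *Fix the sample locations and an index set $I$. Let $\nu$ be a measure of finite mass $|\nu|$, and let $\kappa_i\in L^2(\nu)$. Then*

$$\mathbb E\sup_{|\psi|\le A}\ \sum_{i\in I}\varepsilon_i\Psi_i\Big(\int\kappa_i\psi\,d\nu\Big)\le C^nA\Big(|\nu|\sum_{i\in I}\|\kappa_i\|_{L^2(\nu)}^2\Big)^{1/2}.$$

**Proof.** Let $\varepsilon_i'$ be independent copies of the noise and let $s_i$ be independent random signs. By Jensen's inequality and symmetry, replacing $\varepsilon_i$ by $s_i|\varepsilon_i-\varepsilon_i'|$ does not decrease the left side.

The contraction lemma states that $\mathbb E\sup_a\sum_is_i\phi_i(a_i)\le K\,\mathbb E\sup_a\sum_is_ia_i$ for $K$-Lipschitz functions $\phi_i$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). It applies conditionally on the noise, with $K=2Me^{M+\|u\|_\infty}\le C^n$. The left side is thus at most $C^nA\,\mathbb E\|\sum_is_i\kappa_i\|_{L^1(\nu)}$. The Cauchy–Schwarz inequality finishes the proof. ∎

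The last lemma contains two classical estimates. We prove them because we need their dependence on the dimension.

**Lemma C.2 (Interior estimates).** *Let $b=\max\{B,1\}$, $\ell>0$ and $\rho=b\sqrt n\,\ell$. Define*

$$U_a=\{|x|\le a\rho\}\times[-a\ell^2,\ell^2],\qquad P=[-8\rho,8\rho]^n\times[-4\ell^2,4\ell^2],$$

*so that $|U_3|\le C^n\ell^{n+2}$.*

*(i) For $a\in\{1,2\}$ there is a kernel with $|\kappa|\le C^n\ell^{-(n+2)}$ such that every caloric $w$ on $U_{a+1}$ satisfies*

$$w(z)=\int_{U_{a+1}}\kappa(z,z')\,w(z')\,dz'\qquad(z\in U_a).$$

*(ii) If $w\ge0$ is caloric on $P$, then $\sup_{U_2}w\le C^nw(x^+,t^+)$ whenever $|x^+|\le\rho$ and $2\ell^2\le t^+\le3\ell^2$.*

**Proof.** By scaling, assume $\ell=1$.

(i) Take a smooth cutoff $\chi$, radial in $x$, that equals $1$ on $U_{a+1/3}$ and vanishes when $|x|\ge(a+\frac23)\rho$ or $t\le-(a+\frac23)$. Since $\rho^2\ge n$, we can arrange $|\partial_t\chi|+|\nabla\chi|+|\Delta\chi|\le C$. We have

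$$(\partial_t-\Delta)(\chi w)=(\partial_t\chi+\Delta\chi)w-2\operatorname{div}(w\nabla\chi).$$

Duhamel's formula gives the representation, with

$$\kappa\big((x,t),(\xi,s)\big)=G_{t-s}(x-\xi)\,(\partial_t\chi+\Delta\chi)(\xi,s)-2\,\nabla G_{t-s}(x-\xi)\cdot\nabla\chi(\xi,s).$$

Where this is nonzero, either $t-s\ge1/3$ or $|x-\xi|\ge\sqrt n/3$. Now $G_s(x)$ and $|\nabla G_s(x)|$ are bounded by $C^ns^{-k/2}e^{-|x|^2/8s}$, with $k=n$ and $k=n+1$ respectively. This is at most $C^n$ if $s\ge1/3$. It is also at most $C^n$ if $|x|^2\ge n/9$, because

$$\sup_{s>0}s^{-k/2}e^{-|x|^2/8s}=\Big(\frac{4k}{e|x|^2}\Big)^{k/2}.$$

(ii) Let $G^P$ be the Dirichlet heat kernel of $[-8\rho,8\rho]^n$. Since $w\ge0$,

$$w(x^+,t^+)\ge\int G^P_{t^+-s}(x^+,\xi)\,w(\xi,s)\,d\xi\qquad(-3\le s\le1).$$

The lag $t^+-s$ lies in $[1,6]$. The ratio $G^P/G$ is the probability that $n$ independent Brownian bridges all stay in $[-8\rho,8\rho]$. For $|\xi|\le3\rho$, the reflection principle shows that each bridge reaches a given endpoint of this interval with probability at most $e^{-(7\rho)(5\rho)/6}\le1/4$. Hence

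$$G^P_{t^+-s}(x^+,\xi)\ge2^{-n}(24\pi)^{-n/2}e^{-4\rho^2}\ge C^{-n}.$$

Integrating in $s$ gives $\int_{U_3}w\le C^nw(x^+,t^+)$. Part (i) with $a=2$ completes the proof. ∎
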